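# The Input Amplitude Needed for δ-Level Coherent Output Synchronization of Minimum-Phase SISO Agents, with and without Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale-free protocol can be used in any network. We ask whether the same is true of the actuators. We consider identical minimum-phase single-input single-output (SISO) agents, with disturbances of known bound that excite every mode that is not asymptotically stable. The directed graphs have weighted in-degrees at most one and mixing time at most $\tau$. Let $\kappa$ be the relative degree of the input minus that of the disturbance.

Over all causal noncollaborative protocols, the least ultimate input amplitude that gives δ-level coherence is bounded in $\tau$ if and only if $\kappa\le0$ or the agents are asymptotically stable. For $\kappa\ge1$, its order is $\tau^\kappa$ for exponentially unstable agents. Otherwise its order is $\tau^{\kappa(1-1/\nu)}$ if the largest multiplicity $\nu$ of an imaginary eigenvalue is at least two, and lies between $(\log\tau)^\kappa$ and $(\log\tau)^{2\kappa}$ if $\nu=1$. When the protocols exchange one scalar, an amplitude independent of the graph suffices in every case.

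## 1 Introduction

Scale-free design for multi-agent systems (MAS) seeks one protocol that works regardless of the size and topology of the network. Under persistent disturbances, the aim is *δ-level coherence*: the weighted disagreement of each agent with its neighbors must eventually stay below $\delta$. This was studied for states in [2]. For outputs, Stoorvogel, Saberi and Nojavanzadeh [1] give two adaptive designs. The noncollaborative one assumes matched disturbances and relative degree one. The collaborative one avoids both assumptions by exchanging protocol states. Neither result says how the inputs grow with the network.

This leads to our question. *Can one actuator size serve every network, and does the answer depend on collaboration?*

Limits on scalability are known for vehicle strings and lattices, but they do not answer this question.

- *Linear feedback.* Identical linear controllers amplify disturbances along a string [3], and bounds on control effort limit the coherence of spatially invariant linear feedback [4]. Such conclusions can depend on the controller class, as the heterogeneous designs of [5] show.
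- *Fixed sampling period.* The closest work is that of Farnam and Sarlette [6]. They consider a chain of $N$ double integrators with identical nonlinear controllers and sampling period $\Delta t$, and obtain spacing errors of order at least $N\Delta t^2$. Sampling limits the speed of information, and they point out that the argument fails as $\Delta t\to0$.

In continuous time there is no a priori speed limit. We show that a bound on the input creates one. If the disturbance reaches the output faster than the input does, it can hide an agent's reaction from its neighbors for a short time. We make three contributions for the agents described in the abstract.

1. We prove lower bounds on the input of every well-posed causal noncollaborative protocol. The protocol may be nonlinear, time-varying, different for each agent and designed for the given graph.
2. We construct identical finite-dimensional protocols that attain the optimal order, except when $\kappa\ge1$ and $\nu=1$. In that case the exponent of the logarithm is determined only within a factor of two. These protocols may use a bound on the mixing time.
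3. We give a collaborative protocol whose input bound is independent of the graph. Its observer gain is either chosen from the mixing time or allowed to grow without bound.

Unlike [1], we take the disturbance bound as known. This makes the lower bounds stronger, and it is a restriction on the designs.

The recursion over nested segments in Section 3 follows the lower bounds for gradient clock synchronization [7, 8]. The heavy-tailed filter in Section 4 is inspired by subordination of discrete semigroups [9]. The appendix adapts an argument for maximum-norm stability of difference schemes [10, 11].

### Preliminaries on graph theory and norms

Let $L=[\ell_{ij}]$ be the Laplacian of a weighted directed graph with $\ell_{ii}\le1$. No connectivity is assumed. A *basic bi-component* is a strongly connected component without incoming edges.

The matrix $P=I-L/2$ is stochastic with positive diagonal, so $\Pi=\lim P^m$ exists and $L\Pi=\Pi L=0$. For an integer $\tau\ge1$, let $\mathbb G_\tau$ be the set of these graphs, of any size, with
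$$\|P^\tau-\Pi\|_\infty\le\tfrac12 .$$
Every graph with $\ell_{ii}\le1$ lies in some $\mathbb G_\tau$. The norm $\|P^m-\Pi\|_\infty$ is nonincreasing in $m$. Submultiplicativity and $e^{-tL}=e^{-2t}e^{2tP}$ give
$$\|P^m-\Pi\|_\infty\le4\cdot2^{-m/\tau},\qquad \int_0^\infty\|e^{-tL}(I-\Pi)\|_\infty\,dt\le4\tau. \tag{1}$$
Every eigenvalue $p\ne1$ of $P$ satisfies $|p|\le2^{-1/\tau}$.

Let $\mathbb C^+$ be the closed right half plane. If $g$ is the Laplace transform of a finite measure on $[0,\infty)$, then $\|g\|_1$ denotes the total variation of that measure. For a row vector we add the norms of the entries. This norm is submultiplicative and is finite for stable proper rational functions. It bounds both the peak-to-peak gain of $g$ and $|g|$ on $\mathbb C^+$.

For a network signal we write $|x|_a=\limsup_{t\to\infty}\max_i|x_i(t)|$. Constants implied by $\lesssim$ and $\asymp$ depend only on the agent model and $\delta$.

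## 2 Problem formulation

Consider the MAS
$$\dot x_i=Ax_i+Bu_i+Ew_i,\qquad y_i=Cx_i,\qquad \zeta_i=\sum_j\ell_{ij}y_j, \tag{2}$$
with $x_i\in\mathbb R^n$ and scalar $u_i,y_i$. The disturbances $w_i$ are measurable, may be vectors, and are normalized by $\|w_i(t)\|\le1$. Set
$$G(s)=C(sI-A)^{-1}B,\qquad F(s)=C(sI-A)^{-1}E,\qquad f(t)=Ce^{At}E.$$

**Assumption 1.**

1. The agents are minimum-phase: the polynomial $\det(sI-A)G(s)$ has no zeros in $\mathbb C^+$.
2. $(A,E)$ is stabilizable and $F\ne0$.

It follows that every eigenvalue of $A$ in $\mathbb C^+$ is a pole of both $G$ and $F$, of order equal to its algebraic multiplicity.

Let $r$ be the relative degree of $G$ and $r_w$ the smallest relative degree of an entry of $F$. Put
$$\kappa=r-r_w.$$
We say that $A$ has *order* $\nu\ge1$ if it has no eigenvalue with positive real part and $\nu$ is the largest multiplicity of an eigenvalue on the imaginary axis. Thus $A$ is Hurwitz, has some order $\nu$, or is exponentially unstable.

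**Definition 1.** A *noncollaborative protocol* assigns to each agent a causal map from continuous signals $\zeta_i$ to locally bounded measurable inputs $u_i$. We require well-posedness: for each bounded disturbance, the closed loop has a global solution that is unique on every interval $[0,t)$. The same is required of every group of agents without incoming edges.

This includes well-posed protocols in the differential equation form of [1], with given initial states. Their response to an arbitrary signal $\zeta_i$ is understood up to its escape time.

**Definition 2.** A protocol *achieves level* $(\delta,U)$ on a graph if, for all initial states of the agents and all normalized disturbances, there is a $t_1$ such that
$$|\zeta_i(t)|\le\delta,\qquad |u_i(t)|\le U\qquad\text{for all } i \tag{3}$$
whenever $t>t_1$.

**Problem 1.** Given $\delta>0$, determine the infimum $U_\delta(\tau)$ of all $U$ such that, on each graph in $\mathbb G_\tau$, some noncollaborative protocol achieves level $(\delta,U)$.

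**Problem 2.** Find, if possible, a bound $U$ independent of the graph when agent $i$ also receives $\sum_j\ell_{ij}\hat y_j$, where $\hat y_j$ is a scalar generated by the protocol of agent $j$.

Our main result concerns Problem 1. Problem 2 is solved in Section 5.

**Theorem 1.** *Let Assumption 1 hold and fix $\delta>0$. As $\tau\to\infty$:*

| Agents | Least input amplitude |
|---|---|
| $\kappa\le0$, or $A$ Hurwitz | $U_\delta(\tau)\lesssim1$ |
| $\kappa\ge1$, $A$ of order $1$ | $(\log\tau)^\kappa\lesssim U_\delta(\tau)\lesssim(\log\tau)^{2\kappa}$ |
| $\kappa\ge1$, $A$ of order $\nu\ge2$ | $U_\delta(\tau)\asymp\tau^{\kappa(1-1/\nu)}$ |
| $\kappa\ge1$, $A$ exponentially unstable | $U_\delta(\tau)\asymp\tau^\kappa$ |

*Each upper bound is attained by one finite-dimensional time-invariant protocol, used by all agents on all graphs in $\mathbb G_\tau$, with arbitrary initial states. The first three rows also hold for the single directed path with $N$ unit-weight edges, with $N$ in place of $\tau$.*

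## 3 Limits of noncollaborative protocols

Let $\kappa\ge1$. Choose an entry $F_l$ of $F$ with relative degree $r_w$, and let $\chi$ be the impulse response of $e_lG/F_l$, where $e_l$ is the $l$th unit vector. Then
$$Ce^{At}B=(f*\chi)(t),\qquad \int_0^\varepsilon\|\chi(t)\|\,dt\lesssim\varepsilon^\kappa\quad(0<\varepsilon\le1). \tag{4}$$

For $0<\theta\le1$, let $\mathcal P_{N,\theta}$ be the graph on the nodes $0,\dots,N$ with
$$\zeta_0=0,\qquad \zeta_i=y_i-\theta y_{i-1}-(1-\theta)y_0\quad(i\ge1).$$
The case $\theta=1$ is the directed path.

**Theorem 2.** *Let $\kappa\ge1$. Suppose a noncollaborative protocol achieves level $(\delta,U)$ on $\mathcal P_{N,\theta}$, and let $\varepsilon>0$ satisfy*
$$8U\int_0^\varepsilon\|\chi(t)\|\,dt\le1. \tag{5}$$
*Then*
$$\varepsilon\int_0^{\varepsilon N/2}\frac{\|f(t)\|}{t+\varepsilon}\,dt\le8\delta\qquad\text{if }\theta=1, \tag{6}$$
$$\theta^{N-1}\int_0^{\varepsilon N}\|f(t)\|\,dt\le\frac{4\delta}{1-\theta}\qquad\text{if }\theta<1. \tag{7}$$

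The proof uses two lemmas, both under the hypotheses of the theorem. Fix all initial states. The first lemma removes the dependence of $t_1$ on the disturbance.

**Lemma 1.** *There are a time $t_0$ and a normalized disturbance $w^0$ such that (3) holds for all $t>t_0$ under every normalized disturbance that equals $w^0$ on $[0,t_0]$.*

*Proof.* Otherwise every finite disturbance history has a continuation that violates (3) at a later time. Keep this continuation until one time unit after the violation, and repeat. This defines a normalized disturbance on $[0,\infty)$. By causality it violates (3) at arbitrarily large times, contrary to Definition 2. ∎

Call the disturbances in Lemma 1 *admissible*. The next lemma shows that news of a disturbance can be delayed by $\varepsilon$ at each agent.

**Lemma 2.** *Let $0\le\alpha<\beta\le N$ and $t_*>t_0+(\beta-\alpha)\varepsilon$. For $\alpha<i\le\beta$, put*
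$$I_i=[\,t_*-(\beta-i+1)\varepsilon,\ t_*-(\beta-i)\varepsilon\,).$$
*Let $w$ be admissible with outputs $y$, and let $v$ vanish before $I_{\alpha+1}$. Define $\bar w_i=w_i$ for $i\le\alpha$ and $\bar w_i=w_i+\theta^{i-\alpha-1}v$ for $i>\alpha$. Suppose that $\bar w$ is admissible and $\|\bar w_i\|\le\frac12$ on $I_i$.*

*Then one can add to each $\bar w_i$, $\alpha<i\le\beta$, a signal supported in $I_i$ and of norm at most $\frac12$, so that the new outputs satisfy*
$$y_i'=y_i\quad(i\le\alpha),\qquad y_\beta'(t_*)=y_\beta(t_*)+\theta^{\beta-\alpha-1}(f*v)(t_*).$$

*Proof.* Let $u_i,\zeta_i$ be the signals produced by $w$. For $i>\alpha$ put $\bar y_i=y_i+\theta^{i-\alpha-1}f*v$. This is the output of agent $i$ under $u_i$ and $\bar w_i$. Moreover,
$$\bar y_i-\theta\bar y_{i-1}-(1-\theta)y_0=\zeta_i\qquad(i\ge\alpha+2). \tag{8}$$

We modify $\bar w_i$ for $i=\alpha+1,\dots,\beta$ in turn. A modification does not affect agents with smaller index. The induction hypothesis is that, up to the start of $I_i$, each agent $j\ge i$ measures $\zeta_j$, applies $u_j$ and has output $\bar y_j$. For $i=\alpha+1$ this holds by causality.

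Let $y_{i-1}'$ be the current output of agent $i-1$. Let $u_i'$ be the response of the protocol of agent $i$ to the signal $\bar y_i-\theta y_{i-1}'-(1-\theta)y_0$, and put
$$\mu=-\chi*(u_i'-u_i).$$
This signal is continuous and vanishes before $I_i$. Let $I'$ be the largest initial subinterval of $I_i$ on which the response exists and $\|\mu\|<\frac12$. Adding $\mu$ to $\bar w_i$ on $I'$ gives an admissible disturbance.

By (4), $\mu$ cancels the effect of $u_i'-u_i$ on the output. So, up to the end of $I'$, the input $u_i'$ produces the output $\bar y_i$. By (8), the inputs $u_j$ and outputs $\bar y_j$ solve the equations of the agents $j>i$. By uniqueness, this is the closed-loop solution up to the end of $I'$.

Lemma 1 now gives $|u_i'-u_i|\le2U$ on $I'$, so $\|\mu\|\le\frac14$ there by (5). The closed loop has no escape time, and therefore maximality forces $I'=I_i$. This completes the induction. ∎

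*Proof of Theorem 2.* Start with the admissible disturbance that vanishes after $t_0$, and put $t_*=t_0+1+N\varepsilon$. For $0\le t'<t''$, define the *push on* $(t',t'']$ by
$$v(t_*-t)=\frac{f(t)^{\mathsf T}}{2\|f(t)\|}\qquad\text{if }t'<t\le t''\text{ and }f(t)\ne0,$$
and $v=0$ elsewhere. Then $(f*v)(t_*)=\frac12\int_{t'}^{t''}\|f\|$.

Let $\theta<1$. For every admissible disturbance,
$$|y_N(t_*)-y_0(t_*)|=\Big|\sum_{i=1}^N\theta^{N-i}\zeta_i(t_*)\Big|\le\frac{\delta}{1-\theta}.$$
Lemma 2 with $\alpha=0$, $\beta=N$ and the push on $(0,N\varepsilon]$ gives (7).

Let $\theta=1$. Put $m_j=2^j-1$, and let $J$ be maximal with $m_J\le N$. Then $m_J\ge N/2$. For $j=J,\dots,1$, we apply Lemma 2 to the current disturbance, using a segment with $\beta_j-\alpha_j=m_j$ and the push on $(m_{j-1}\varepsilon,m_j\varepsilon]$. We start with $\alpha_J=0$.

The endpoints $\beta_j$ chosen below are distinct, so the windows $I_i$ of a given agent at different steps are disjoint. The pushes also have disjoint supports. Hence the hypotheses of Lemma 2 hold at every step.

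Step $j$ increases the quantity
$$\Lambda=2^{-j}\big(y_{\beta_j}(t_*)-y_{\alpha_j}(t_*)+\delta\big)$$
by $2^{-j-1}\int_{m_{j-1}\varepsilon}^{m_j\varepsilon}\|f\|$. If $j>1$, we then discard the last edge of the segment and split the remainder into two segments of length $m_{j-1}$. We keep the one with the larger output difference at time $t_*$. The discarded edge contributes at most $\delta$, so passing to the new segment and to $j-1$ does not decrease $\Lambda$. Also $\beta_{j-1}<\beta_j$.

Initially $\Lambda\ge-\delta$. At the end the segment is one edge, so $\Lambda\le\delta$. Therefore
$$\sum_{j=1}^J2^{-j-1}\int_{m_{j-1}\varepsilon}^{m_j\varepsilon}\|f(t)\|\,dt\le2\delta.$$
Since $2^{-j-1}\ge\varepsilon/(4(t+\varepsilon))$ for $t\ge m_{j-1}\varepsilon$, we obtain (6). ∎

## 4 Noncollaborative protocol design

### 4.1 Agents with κ ≥ 1

The design has an integer parameter $J\ge1$ and real parameters $k\ge1$ and $0<a\le1$.

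> **Linear protocol.** If $A$ has order $\nu$, define $Z$ by
> $$\frac1{Z(s)}=\frac1{s+1}+\sum_\lambda\frac1{s-\lambda}, \tag{9}$$
> summing over the distinct eigenvalues of $A$ on the imaginary axis. Otherwise put $Z(s)=s+1$ and $a=1$.
>
> Let
> $$Q(s)=\prod_\lambda\frac{s-\lambda}{s+\bar\lambda+a}.$$
> The product runs over the eigenvalues of $A$ in $\mathbb C^+$ with multiplicity, omitting one copy of each zero of $Z$.
>
> Let $p_0,\dots,p_J$ be probabilities proportional to $2^{-3j/2}+2^{-j}/J$, and put
> $$H(z)=\sum_{j=0}^J\frac{p_j}{(1+2^jz)^r},\qquad T_0=H(Z/k),\qquad S_0=1-T_0.$$
> The protocol is a minimal realization of
> $$u_i=-\tfrac12K(s)\zeta_i,\qquad K=\frac{T_0}{S_0QG}. \tag{10}$$

**Theorem 3.** *Let Assumption 1 hold, with $\kappa\ge1$ and $\delta>0$. For large $\tau$, protocol (10) achieves level $(\delta,U)$ on every graph in $\mathbb G_\tau$, with $U\lesssim k^\kappa$, for the following parameters:*

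- *$A$ Hurwitz: $k=2^J$, with $J$ large and independent of $\tau$.*
- *Order $1$: $k=cJ^2$ and $a=1$.*
- *Order $\nu\ge2$: $k=c\tau^{1-1/\nu}$ and $a=c_1k/\tau$.*
- *$A$ exponentially unstable: $k=c\tau$.*

*In the last three cases $J=\lceil\log_2\tau\rceil$. The constant $c_1$ is small, $c$ is large, and both are independent of $\tau$.*

The weights $p_j$ give $H$ a bounded mean delay while making its powers smooth signals quickly.

**Lemma 3.** *We have $\|H\|_1=1$, $\|(1-H)/z\|_1\le6r$, and*
$$\sum_{m\ge1}e^{-m/2^{J+2}}\|z^iH^m\|_1\lesssim\begin{cases}J^2,&i=1,\\1,&2\le i\le r.\end{cases}$$

*Proof.* The sum that normalizes the $p_j$ lies between $1$ and $4$. The function $H$ is the transform of a probability density, and $\|(1-H)/z\|_1$ equals its mean, $r\sum p_j2^j\le6r$.

Draw $j_1,\dots,j_m$ independently with probabilities $p_j$. Then $H^m$ is the expectation of $\prod_l(1+2^{j_l}z)^{-r}$. Apply $z^i$ to the factor with the largest index $j$, using $\|z/(1+2^jz)\|_1\le2^{1-j}$. For $j<J$, the largest index equals $j$ with probability at most $(1-p_{j+1})^m$. Hence
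$$\|z^iH^m\|_1\lesssim2^{-iJ}+\sum_{j<J}2^{-ij}(1-p_{j+1})^m.$$
The weighted sum over $m$ is therefore $\lesssim1+\sum_{j<J}2^{-ij}/p_{j+1}$. Use $1/p_{j+1}\lesssim J2^j$ for $i=1$, and $1/p_{j+1}\lesssim2^{3j/2}$ for $i\ge2$. ∎

**Lemma 4.** *We have $\|Q\|_1\lesssim1$ and $\|Z(1-Q)\|_1\lesssim a$. Moreover, $Z^2Q^2F=ZF_1+F_2$ with $\|F_1\|_1\lesssim1$. If $A$ has order $\nu\ge2$, then*
$$\|ZQF\|_1\lesssim a^{1-\nu},\qquad\|F_2\|_1\lesssim a^{2-\nu}.$$
*In the other cases, $\|ZQF\|_1\lesssim1$ and $F_2=0$.*

*Proof.* In the other cases, $Q$, $Z(1-Q)$, $ZQF$ and $F_1=ZQ^2F$ are fixed stable proper functions. So assume order $\nu\ge2$.

Each factor $Q_\lambda=1-a/(s-\lambda+a)$ of $Q$ has norm at most $2$, and
$$Z(1-Q_\lambda)=a\,\frac{Z}{s-\lambda}\,Q_\lambda.$$
Since $Z/(s-\lambda)$ is stable and proper, telescoping $1-Q$ proves the first two bounds.

Let $\nu_\lambda$ be the multiplicity of $\lambda$. Expand
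$$ZF=F_3+\sum_\lambda\sum_{j=1}^{\nu_\lambda-1}c_{\lambda j}(s-\lambda)^{-j},$$
with $F_3$ stable and proper. We have $\|Q(s-\lambda)^{-j}\|_1\lesssim a^{-j}$ for $0\le j<\nu_\lambda$. This bounds $ZQF$, and the remaining claims follow with
$$F_1=Q^2F_3,\qquad F_2=\sum_{\lambda,j}c_{\lambda j}\frac{Z}{s-\lambda}\,Q^2(s-\lambda)^{1-j}.\qquad∎$$

*Proof of Theorem 3.* By Lemma 3 and Lemma 6 in the appendix,
$$\|S_0/Z\|_1\lesssim1/k,\qquad\|Z^iT_0^m\|_1\lesssim k^i\|z^iH^m\|_1\quad(0\le i\le r). \tag{11}$$
Put $X=S_0(1-Q)$. Lemma 4 gives $\|X\|_1\lesssim a/k$, and $X=0$ in the first two cases of the theorem. We can thus choose the constants so that $\|X\|_1\le1/(8\tau)$. Then $\|(1-X)^{-1}\|_1\le e^{1/(4\tau)}$, and
$$S:=\frac1{1+GK}=\frac{S_0Q}{1-X},\qquad T:=1-S=\frac{T_0}{1-X}. \tag{12}$$

*Stability.* We have $|H(z)|<1$ on $\mathbb C^+\setminus\{0\}$ and $H'(0)\ne0$. So $S_0$ has the same zeros in $\mathbb C^+$ as $Z$. It follows that $S_0QG$ and $\det(sI-A)/S$ have neither zeros nor poles in $\mathbb C^+$. In particular, $K$ is stable. It is proper because $T_0$ has relative degree $r$.

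Consider a nonzero eigenvalue $2(1-p)$ of $L$. Up to the stable denominator of $K$, the corresponding closed-loop characteristic polynomial is
$$\det(sI-A)\big(1+(1-p)GK\big)=\frac{\det(sI-A)}{S}\,(1-pT).$$
It has no zeros in $\mathbb C^+$, because $|pT|\le2^{-1/\tau}e^{1/(4\tau)}<1$ there. Hence the effect of the initial states on $\zeta$ decays. Since $K$ is stable, so does their effect on $u$.

*Closed-loop maps.* From $(I-TP)y=SFw$ we obtain
$$\zeta=2\Phi SFw,\qquad u=-\Phi T(F/G)w,$$
where
$$\Phi=(I-P)(I-TP)^{-1}=I-\Pi-S\sum_{m\ge1}(P^m-\Pi)T^{m-1}. \tag{13}$$
Put $\Sigma_i=\sum_{m\ge1}\|P^m-\Pi\|_\infty\|Z^iT^m\|_1$. If $A$ is not Hurwitz, then (1), (11), (12) and Lemma 3 give
$$\Sigma_0\lesssim\tau,\qquad\Sigma_1\lesssim kJ^2,\qquad\Sigma_i\lesssim k^i\quad(2\le i\le r).$$
If $A$ is Hurwitz, then $\|T\|_1=H(1/k)\le e^{-1/(2k)}$. Apply this to $\lfloor m/2\rfloor$ factors of $T^m$, and apply (11) to the rest. Since $k=2^J$, Lemma 3 gives the same bounds for $i\ge1$.

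*Coherence.* By (11) and (12), $S$ equals $ZQ$ times a function of norm $\lesssim1/k$. Also $\|S\|_1\lesssim1$. Thus (13) and Lemma 4 give
$$|\zeta|_a\lesssim\frac{\|ZQF\|_1}{k}+\frac{\Sigma_1+\|F_2\|_1\Sigma_0}{k^2}.$$
For order $\nu\ge2$ this is $\lesssim J^2/k+\tau^{\nu-1}/k^\nu$. In the other cases it is $\lesssim J^2/k$. The implied constants do not depend on $c$ or $J$, so the stated parameters give $|\zeta|_a<\delta$.

*Input.* By the minimum-phase assumption, $F/G$ equals $(1+Z)^\kappa$ times a fixed stable proper function. Since $\kappa+1\le r$ and $k\ge J^2$, (13) gives
$$|u|_a\lesssim\|(1+Z)^\kappa T\|_1+\frac1k\sum_{i=1}^{\kappa+1}\Sigma_i\lesssim k^\kappa+J^2\lesssim k^\kappa.\qquad∎$$

### 4.2 Agents with κ ≤ 0

Now $F/G$ is stable and proper. We use a continuous variant of the sign protocols for consensus (see [12]).

> **Saturated protocol.** Choose the constant $g_0$ so that
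> $$g_0(s+1)^{r-1}G(s)=\frac1{s+R(s)}$$
> with $R$ stable and proper. For a parameter $k>0$, put
> $$D=1+\|F/G\|_1,\qquad k_0=1+120\tau D\|R\|_1,\qquad b=600r\tau D(k+k_0).$$
> Let $\operatorname{sat}$ denote clipping to $[-4D,4D]$, and let $\varphi(x)=\operatorname{sat}(kx)+k_0x$. The protocol is
> $$u_i=-\varphi(\eta_i),\qquad\eta_i=g_0\Big(\frac{s+1}{1+s/b}\Big)^{r-1}\zeta_i. \tag{14}$$

**Theorem 4.** *Let Assumption 1 hold, with $\kappa\le0$. Given $\delta>0$ and $\tau$, protocol (14) with $k$ sufficiently large achieves level $(\delta,4D+1)$ on every graph in $\mathbb G_\tau$.*

We first treat single integrators by a comparison argument.

**Lemma 5.** *On a graph in $\mathbb G_\tau$, let $\dot q_i=-\varphi((Lq)_i)+d_i$. Suppose that $\varphi$ is odd, increasing and Lipschitz, that $\varphi(\gamma)\ge4D$, and that eventually $|d_i|\le D$ and $|\dot q_i|\le V$. Then $|(I-\Pi)q|_a\le c_2\gamma$, where $c_2$ depends only on $\tau$, $D$ and $V$.*

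*Proof.* Let $\mathcal S$ be a set of nodes with $\sum_{j\in\mathcal S}\Pi_{ij}\ge\frac12$ for all $i$. From any node, the chain $P$ is in $\mathcal S$ after $\tau$ steps with probability at least $\frac14$. So the mean hitting times $h_i$ of $\mathcal S$ for the generator $-L$ satisfy $0\le h_i\le2\tau$. Outside $\mathcal S$ we have $(Lh)_i=1$.

Let $g\in\ker L$ and $\Delta>0$. Suppose that at a large time $t'$ we have $q_i-g_i\le Y$ for all $i$, and $q_i-g_i\le Y-(V+3D)\Delta$ on $\mathcal S$. Consider
$$\psi_i(t)=g_i+Y-3D(t-t')+\gamma h_i.$$
On $\mathcal S$, the speed bound gives $q_i\le\psi_i$ throughout $[t',t'+\Delta]$. Outside $\mathcal S$ we have $\dot\psi_i\ge-\varphi((L\psi)_i)+D$. The system is cooperative, so comparison gives
$$q_i(t'+\Delta)-g_i\le Y-3D\Delta+2\tau\gamma. \tag{15}$$
The symmetric statement holds for lower bounds.

First consider a basic bi-component, which is itself a graph in $\mathbb G_\tau$. Within it, $\max q_i$ rises and $\min q_i$ falls at rate at most $D$. Take $g=0$ and $\Delta=2\tau\gamma/D$, and suppose that the spread $\max q_i-\min q_i$ is at least $2(V+3D)\Delta$. The nodes in one of the two closed halves of the range carry stationary weight at least $\frac12$. By (15), the opposite extreme moves inward by at least $2D\Delta$ in time $\Delta$. So the spread falls by at least $D\Delta$. Consequently it is eventually at most $\Gamma=2(V+5D)\Delta$.

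Now let $\mathcal S$ be the union of the basic bi-components, and take
$$g=\Pi q(t'),\qquad Y=\|(I-\Pi)q(t')\|_\infty,\qquad\Delta'=(2\tau\gamma+\Gamma)/D.$$
On $\mathcal S$ we have $|q_i(t')-g_i|\le\Gamma$. Each entry of $\Pi q$ is a fixed convex combination of stationary means of basic bi-components, so it changes by at most $\Gamma+D\Delta'$ in time $\Delta'$.

If $Y\ge\Gamma+(V+3D)\Delta'$, then (15) and its symmetric version show that $\|(I-\Pi)q\|_\infty$ falls by at least $D\Delta'$ in time $\Delta'$. This norm changes at rate at most $2V$. Since $\Gamma$ and $\Delta'$ are proportional to $\gamma$, the claim follows. ∎

*Proof of Theorem 4.* The closed loop is globally Lipschitz. Put $\sigma_i=g_0C(A+I)^{r-1}x_i$. Since $r_w\ge r$, we have $\sigma_i=g_0(d/dt+1)^{r-1}y_i$, and
$$\dot\sigma=-R\sigma+u+d,\qquad|d|_a\le D-1. \tag{16}$$
Here $R$ acts as a filter, and $d$ equals $(F/G)w$ plus a decaying term. The signal $e=(I-\Pi)\sigma$ satisfies
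$$\dot e=-k_0Le+(I-\Pi)\xi,\qquad\xi=k_0(Le-\eta)-\operatorname{sat}(k\eta)+d-Re.$$
Up to a decaying term, $\eta=(1+s/b)^{1-r}Le$. Using (1), we obtain
$$|e|\le\frac{4\tau}{k_0}|\xi|,\qquad|\dot e|\le10\tau|\xi|,\qquad|Le-\eta|\le\frac{2r}{b}|\dot e|,$$
and hence $|\xi|\le5D+\frac12|\xi|$. These inequalities first hold for suprema over $[0,t]$, with additive constants independent of $t$. This proves boundedness. They then hold for $|\cdot|_a$ without those constants.

Thus $|\xi|_a\le10D$, and the choices of $k_0$ and $b$ give
$$|Re|_a\le\tfrac13,\qquad|\varphi(Le)-\varphi(\eta)|_a\le\tfrac13,\qquad|u|_a\le84\tau D.$$
Put $q=\sigma+\int_0^t\Pi R\sigma$. Then $(I-\Pi)q=e$ and $\dot q=u+d-Re$. Lemma 5 applies with $\gamma=4D/k$ and $V=90\tau D$. Therefore $|e|_a\le4c_2D/k$, with $c_2$ independent of $k$. Finally,
$$|\zeta|_a\le2|e|_a/|g_0|,\qquad|u|_a\le4D+2k_0|e|_a,$$
and a large $k$ proves the theorem. ∎

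*Proof of Theorem 1.* Theorems 3 and 4 give the upper bounds.

On $\mathcal P_{N,1}$, the chain $P$ reaches node $0$ in at most $2N$ steps on average. On $\mathcal P_{N,\theta}$ with $\theta<1$, it needs at most $2/(1-\theta)$ steps on average. Markov's inequality gives
$$\mathcal P_{N,1}\in\mathbb G_{8N},\qquad\mathcal P_{N,1-1/M}\in\mathbb G_{8M}\quad\text{for all }N\text{ and all integers }M\ge2.$$
By (4) and Theorem 2, any $\varepsilon\le1$ that violates (6) or (7) forces $U\gtrsim\varepsilon^{-\kappa}$.

If $A$ has order $\nu$, then $f(t)=t^{\nu-1}(p(t)+o(1))$ for a nonzero trigonometric polynomial $p$. Since $p$ is bounded and has positive mean square, $\int_t^{2t}\|f\|\gtrsim t^\nu$ for large $t$. For large $\varepsilon N$, the left side of (6) is therefore
$$\gtrsim\varepsilon\log(\varepsilon N)\quad(\nu=1),\qquad\gtrsim\varepsilon^\nu N^{\nu-1}\quad(\nu\ge2).$$
So (6) fails for $\varepsilon=c/\log N$ and $\varepsilon=cN^{-(1-1/\nu)}$, respectively, when $c$ is a large constant and $N$ is large. Taking $N=\lfloor\tau/8\rfloor$ gives the lower bounds in the second and third rows. The same argument and the inclusion $\mathcal P_{N,1}\in\mathbb G_{8N}$ give the statement about paths.

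Finally, let $\lambda_*>0$ be the largest real part of an eigenvalue of $A$, and put $\theta=1-1/\lfloor\tau/8\rfloor$. The integral in (7) has exponential growth rate $\lambda_*\varepsilon$ in $N$. So (7) fails for some $N$ whenever $\lambda_*\varepsilon>-\log\theta$. We may thus take $\varepsilon=c/\tau$, which gives the last row. ∎

## 5 Collaborative protocol design

Unobservable modes are stable and do not affect the output, so we may assume that $(C,A)$ is observable. We use a distributed observer of the kind employed in [1], but keep the gain from the observer to the actuator fixed.

> **Collaborative protocol.** Choose $E_0$ such that
> $$F_0(s):=C(sI-A)^{-1}E_0=\frac{(s+1)^{n-1}}{\det(sI-A)},$$
> and put $D_0=\|F/F_0\|_1$. Construct $K$, $S$ and $T$ as in (10) and (12), now always with $Z=s+1$ and $a=J=1$. Fix $k$ so large that $\|X\|_1<1$ and $4D_0\|SF_0\|_1<\delta$. This is possible by (11). The protocol is
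> $$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+Bu_i+E_0v_i,&\hat y_i&=C\hat x_i,\\ v_i&=\rho_i\Big(\zeta_i-\sum_j\ell_{ij}\hat y_j\Big),&u_i&=-K(s)\hat y_i.\end{aligned} \tag{17}$$

**Theorem 5.** *Let Assumption 1 hold, let $\delta>0$, and put $U_0=1+2D_0\|TF_0/G\|_1$. From arbitrary initial states, protocol (17) achieves level $(\delta,U_0)$:*

1. *on every graph in $\mathbb G_\tau$, if $\rho_i\equiv\rho\ge c\tau$ for a sufficiently large constant $c$ independent of $\tau$;*
2. *on every graph with $\ell_{ii}\le1$, if $\dot\rho_i=1$.*

The bound $U_0$ depends only on the agent model and $\delta$. The second version uses no information about the size or topology of the network.

*Proof.* Write $1/F_0=s+R_0$, with $R_0$ stable and proper. As in (16), the error $\sigma=\hat y-y$ satisfies
$$\dot\sigma=-R_0\sigma+v+d,\qquad|d|_a\le D_0.$$
Write $\operatorname{diag}(\rho_i)=\rho(t)I+M$ with $M$ constant. In the first case $M=0$, and in the second $\rho(t)=t$. For $e=(I-\Pi)\sigma$,
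$$\dot e=-\rho(t)Le+(I-\Pi)(d-R_0e-MLe).$$
Suppose that eventually $\rho(t)\ge\rho_*>8\tau(\|R_0\|_1+2\|M\|_\infty)$. Variation of constants, (1), and the small-gain argument of Theorem 4 show that $e$ is bounded and
$$|e|_a\le8\tau D_0/\rho_*.$$
In the first case this is small for large $c$. In the second case $\rho_*$ is arbitrary, so $|e|_a=0$. In both cases $\Pi v=-\Pi MLe$ tends to zero.

We also have $(I-\Pi)v=(s+R_0)e-(I-\Pi)d$. The local loop in (17) is internally stable, with transfer functions $SF_0$ from $v$ to $\hat y$ and $-TF_0/G$ from $v$ to $u$. Hence, up to terms that tend to zero,
$$\hat y=Se-SF_0(I-\Pi)d,\qquad u=-\frac TGe+\frac{TF_0}{G}(I-\Pi)d.$$
The function $T/G$ is stable and proper, and $\zeta=L(\hat y-e)$. Thus
$$|\zeta|_a\le4D_0\|SF_0\|_1+2(1+\|S\|_1)|e|_a,\qquad|u|_a\le U_0-1+\|T/G\|_1|e|_a.$$
Both claims follow. ∎

## 6 Examples

### 6.1 Vehicles with actuator lag

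For $\ddot y_i=u_i+w_i$, the disturbance is matched and $\kappa=0$. One actuator size suffices for strings of every length, even without collaboration. The same holds for all agents satisfying Assumption 1 and the matching condition $\operatorname{Im}E\subset\operatorname{Im}B$ used in [1].

Now add an actuator lag:
$$\ddot y_i=z_i+w_i,\qquad\dot z_i=-z_i+u_i.$$
Here $\kappa=1$, $\nu=2$, $f(t)=t$ and $\chi(t)=e^{-t}$. Taking $\varepsilon=1/(8U)$ in (6) shows that every noncollaborative protocol on a directed path with $N$ edges needs
$$U\ge\frac1{32}\sqrt{\frac{N-2\log(1+N/2)}{\delta}}.$$
For fixed $\delta$, protocol (10) attains the order $\sqrt N$. Protocol (17) needs an amplitude independent of $N$.

### 6.2 Chains of integrators

Consider $n\ge2$ integrators in series with a disturbance on every state, so that $E=I$. Then $\kappa=n-1$ and $\nu=n$. On the directed path, the least noncollaborative input amplitude has order
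$$N^{(n-1)^2/n}.$$
For triple integrators this is $N^{4/3}$. With one communicated scalar, it is again bounded.

## Appendix

**Lemma 6.** *The function $Z$ of Section 4.1 is analytic on $\mathbb C^+$, has nonnegative real part there, and satisfies*
$$M_0:=\sup_{t\ge0}\|e^{-tZ}\|_1<\infty.$$
*Consequently, $\|g(Z/k)\|_1\le M_0\|g\|_1$ for every $k>0$ and every $g$ of finite norm.*

*Proof.* The last statement follows by integrating $e^{-tZ/k}$ against the measure of $g$. The case $Z=s+1$ is immediate, so consider (9).

On $\mathbb C^+$, away from the points $\lambda$, we have $\operatorname{Re}(1/Z)>0$. So $Z$ has no poles in $\mathbb C^+$ and has positive real part there, except at its simple zeros $\lambda$. If there are $n_0$ such zeros and $\beta=1/(n_0+1)$, then
$$Z=\beta s+\beta^2+Z_1,\qquad\operatorname{Re}Z(i\omega)=\frac{|Z(i\omega)|^2}{1+\omega^2},\qquad Z(\lambda+ix)=ix+O(x^2),$$
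with $Z_1$ stable and strictly proper. In particular, $\|e^{-tZ}\|_1\le e^{t\|Z_1\|_1}$, which settles $t\le1$.

For $t\ge1$, we estimate the measure through its Fourier transform. Multiplication by $e^{ic\omega}$, with $c$ real, translates the measure and preserves its norm. The Carlson–Beurling inequality [11] states that every $h\in H^1(\mathbb R)$ is the Fourier transform of a function whose $L^1$ norm is at most an absolute constant times $\|h\|_{L^2}^{1/2}\|h'\|_{L^2}^{1/2}$.

Choose a smooth partition of unity $\phi_\infty+\sum_\lambda\phi_\lambda=1$ on the imaginary axis, where $\phi_\lambda$ has small support and equals one near $\lambda$. For $h(x)=\phi_\lambda e^{-t(Z(\lambda+ix)-ix)}$ we have
$$|h|\lesssim e^{-ctx^2},\qquad|h'|\lesssim(1+t|x|)e^{-ctx^2}$$
for some $c>0$. Thus $\|h\|_{L^2}\lesssim t^{-1/4}$ and $\|h'\|_{L^2}\lesssim t^{1/4}$, so this part is uniformly bounded.

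After removing the delay $e^{-i\beta t\omega}$, the remaining part is
$$\phi_\infty e^{-\beta^2t}+\phi_\infty\big(e^{-t(\beta^2+Z_1)}-e^{-\beta^2t}\big).$$
The first term has bounded norm, because $1-\phi_\infty$ is smooth with compact support. On the support of $\phi_\infty$, the function $\operatorname{Re}Z$ is bounded away from zero. Since $Z_1$ and $Z_1'$ are square integrable on the axis, the second term and its derivative have $L^2$ norms $\lesssim te^{-ct}$ for some $c>0$. The same inequality completes the proof. ∎

## References

1. A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh, *Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances*, arXiv:2602.10523.
2. D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel, *Scalable δ-level coherent state synchronization of multi-agent systems in the presence of bounded disturbances*, arXiv:2308.11959.
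3. P. Seiler, A. Pant and K. Hedrick, *Disturbance propagation in vehicle strings*, IEEE Trans. Automat. Control 49 (2004).
4. B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, *Coherence in large-scale networks: dimension-dependent limitations of local feedback*, IEEE Trans. Automat. Control 57 (2012).
5. R. Pates, *Exploiting heterogeneity in the decentralised control of platoons*, arXiv:2406.07271.
6. A. Farnam and A. Sarlette, *Towards a comprehensive impossibility result for string stability*, arXiv:1804.04858.
7. R. Fan and N. Lynch, *Gradient clock synchronization*, Distributed Computing 18 (2006).
8. C. Lenzen, T. Locher and R. Wattenhofer, *Tight bounds for clock synchronization*, J. ACM 57 (2010).
9. N. Dungey, *Subordinated discrete semigroups of operators*, Trans. Amer. Math. Soc. 363 (2011).
10. V. Thomée, *Stability of difference schemes in the maximum-norm*, J. Differential Equations 1 (1965).
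11. P. Brenner, V. Thomée and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Mathematics 434, Springer, 1975.
12. J. Cortés, *Finite-time convergent gradient flows with applications to network consensus*, Automatica 42 (2006).
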